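\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{The shape of the value multifunction in continuous-time finite state mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal value multifunction of a finite state mean field game collects the values of all its solutions. Averboukh described it as a section of a backward attainability domain. We study which sets occur as its graph at a fixed time before the horizon. For games with smooth Hamiltonian and smooth terminal payoff the answer is exact. With $d\geq 3$ states, the graphs are precisely the parts lying over the simplex of smooth $(d-1)$-dimensional sheets that are embedded and unknotted modulo constant payoffs. With two states, the sheet must also be positively tilted. For $d\geq3$ and merely continuous data, the same description holds up to closure in the Hausdorff metric. We also examine whether a single-valued function can be viable. Every two-state game whose rates and running payoff are Lipschitz in the distribution has a viable value function, with no monotonicity assumption. For each $d\geq 3$ there are smooth games having none.

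\medskip\noindent\textbf{MSC (2020):} 49N80, 91A16, 93B03, 34A60, 60J27.
\end{abstract}

\section{Introduction}

Mean field games model the equilibria of a large population in which each agent reacts only to the distribution of the others. They go back to Lasry and Lions~\cite{LL} and to Huang, Malham\'e and Caines~\cite{HMC}. We are concerned with games in which each agent controls a continuous-time Markov chain with $d$ states. The rates and the payoffs may depend on time and on the distribution of the population.

Such games have been treated through a forward-backward system of ODEs~\cite{GMS}, by probabilistic methods~\cite{CF} and, when the solution is unique, through the master equation~\cite{BC},~\cite{CP}. Uniqueness already fails for two states~\cite{BZ},~\cite{CDFP}. To cover this situation, Averboukh~\cite{Av} considered the maximal value multifunction $\mathcal W$, which assigns to an initial time and distribution the set of values of all solutions. He proved that $\mathcal W$ is a section of the backward attainability domain of an auxiliary control system \cite[Theorem 5.5]{Av}, and that a viability condition guarantees that a multifunction consists of equilibrium values \cite[Theorem 5.3]{Av}. Viability conditions are also known for first-order~\cite{Av1} and second-order games~\cite{AM}. Related results are the dynamic programming principle for set values~\cite{IZ} and the primal-dual description of all equilibria~\cite{GHZZ}. These works tell how to recognize the equilibrium values of a given game. They do not say which sets can appear, or whether a single-valued function could serve in place of the multifunction.

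Our main result, Theorem~\ref{th:main}, turns the attainability description into a necessary and sufficient geometric condition. Call a game smooth if its Hamiltonian and terminal payoff are smooth, and fix $t_0<T$. For $d\geq3$, a set is the graph of $\mathcal W(t_0,\cdot)$ for a smooth $d$-state game if and only if it is the part over the simplex of a \emph{sheet}. Modulo constant payoffs, a sheet is the image of the horizontal plane under a compactly supported isotopy. For $d=2$ there is exactly one more condition, a lower bound on the angle of the tangent. No auxiliary states are used. For games with merely continuous data we show that the graph is a Hausdorff limit of such parts of sheets. When $d\geq 3$ this identifies the closure of the class of all graphs. We do not obtain an exact description for nonsmooth games.

The second result concerns single-valued viable functions, that is, time-consistent selections of equilibria. Selections have been constructed under structural assumptions: a potential structure~\cite{CD}, or data that are monotone for a stochastic order, in which case extremal equilibria exist~\cite{DFFN} and have the flow property~\cite{MZ}. We prove that for two states the standing assumptions of~\cite{Av} suffice. For each $d\geq3$ we construct smooth games in which $\mathcal W$ is multivalued and is the only viable multifunction with nonempty values.

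For static games, the analogous questions are addressed by the structure theorem of Kohlberg and Mertens~\cite{KM}, the unknottedness theorem of Demichelis and Germano~\cite{DG}, and realization theorems such as~\cite{BV},~\cite{Levy}. Our proofs borrow several classical tools. The necessary conditions use the method of characteristics and, as in the theory of solution funnels~\cite{Pugh}, smooth approximations of a field passing through prescribed curves. The sufficiency uses the enlargement of a family of vector fields by convexification and conjugation~\cite{Jur}; see~\cite{AC} for controllability on groups of diffeomorphisms. For two states we use the notion of tilt from the theory of twist maps~\cite{Mather}, Smale's deformation of nonvanishing planar fields~\cite{Smale}, and the method of lower solutions~\cite{DH}.

Section~\ref{sect:setting} contains the definitions. The necessary conditions are derived in Section~\ref{sect:structure}. Section~\ref{sect:flows} studies the flows that a mean field game system can generate, and Section~\ref{sect:main} deduces the main theorem. Single-valued viable functions are the subject of Section~\ref{sect:selection}.

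\section{Problem setting}\label{sect:setting}

\subsection{The game and its value multifunction}

We work in the setting of~\cite{Av}. The states are $1,\ldots,d$, where $d\geq2$. Distributions are row vectors in the simplex $\Sigma^d$, payoffs are column vectors in $\rd$, and $\one$ is the column of ones. A player moves according to a Kolmogorov matrix $Q(t,m,u)$, where $u\in U$ is the control, and maximizes
\[
\mathbb E\Bigl[\sigma(X(T),m(T))+\int_{t_0}^T g(t,X(t),m(t),u(t))\,dt\Bigr].
\]
The assumptions of~\cite{Av} are these.
\begin{enumerate}[label=(C\arabic*)]
\item $U$ is a compact metric space.
\item $Q$, $g$ and $\sigma$ are continuous.
\item $Q$ and $g$ are Lipschitz in $m$, uniformly in $t$ and $u$.
\end{enumerate}
Every game below satisfies (C1) and (C2). Condition (C3) is mentioned whenever it is assumed.

For a relaxed control $\nu\in\mathcal P(U)^d$, put
\[
\mathcal Q_{i,j}(t,m,\nu)\triangleq\int_U Q_{i,j}(t,m,u)\,\nu_i(du),\qquad
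g_i(t,m,\nu)\triangleq\int_U g(t,i,m,u)\,\nu_i(du).
\]
Let $\sigma(m)$ be the column with entries $\sigma(i,m)$. The Hamiltonian is the column with entries
\[
H_i(t,m,\phi)\triangleq\max_{u\in U}\Bigl[\sum_{j}Q_{i,j}(t,m,u)\phi_j+g(t,i,m,u)\Bigr].
\]
We call $\nu$ optimal at $(t,m,\phi)$ if $\mathcal Q(t,m,\nu)\phi+g(t,m,\nu)=H(t,m,\phi)$.

\begin{definition}
An absolutely continuous curve $(m,\phi):[t_0,T]\to\Sigma^d\times\rd$ is a \emph{solution} of the game if there is a measurable $\nu(\cdot)$, optimal at $(t,m(t),\phi(t))$ for a.e.\ $t$, such that
\[
\dot m=m\mathcal Q(t,m,\nu(t)),\qquad \dot\phi=-H(t,m,\phi),\qquad \phi(T)=\sigma(m(T)).
\]
\end{definition}

Put $\mathcal O(t,m,\phi)\triangleq\{m\mathcal Q(t,m,\nu):\nu\text{ is optimal at }(t,m,\phi)\}$. This multifunction has a closed graph and nonempty compact convex values. By Filippov's implicit function theorem \cite[Theorem 18.17]{AB}, the solutions are exactly the absolutely continuous curves in $\Sigma^d\times\rd$ with
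\begin{equation}\label{eq:inclusion}
\dot m\in\mathcal O(t,m,\phi),\qquad \dot\phi=-H(t,m,\phi),\qquad \phi(T)=\sigma(m(T)).
\end{equation}

A game is \emph{smooth} if it satisfies (C3) and both $H$ and $\sigma$ are restrictions of $C^\infty$ functions. For optimal $\nu$, the $i$-th row of $\mathcal Q(t,m,\nu)$ is a subgradient of the convex function $H_i(t,m,\cdot)$. So in a smooth game $\mathcal Q(t,m,\nu)=\partial_\phi H$, and the dynamics in~\eqref{eq:inclusion} is the ODE
\begin{equation}\label{eq:ode}
\dot m=m\,\partial_\phi H(t,m,\phi),\qquad \dot\phi=-H(t,m,\phi).
\end{equation}

The \emph{maximal value multifunction} $\mathcal W(t_0,m_0)$ is the set of vectors $\phi(t_0)$ over all solutions on $[t_0,T]$ with $m(t_0)=m_0$. We write
\[
\Gamma(t_0)\triangleq\{(m,\phi):m\in\Sigma^d,\ \phi\in\mathcal W(t_0,m)\}.
\]
Thus $\Gamma(t_0)$ is the backward attainability set of~\eqref{eq:inclusion} within the simplex. This is \cite[Theorem 5.5]{Av} with the auxiliary variables eliminated. We also formulate viability without those variables, and we do not require a closed graph.

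\begin{definition}
A multifunction $\mathcal V:[0,T]\times\Sigma^d\rightrightarrows\rd$ is \emph{viable} if, whenever $\phi_0\in\mathcal V(t_0,m_0)$, some solution starting from $(m_0,\phi_0)$ at time $t_0$ satisfies $\phi(t)\in\mathcal V(t,m(t))$ for all $t\in[t_0,T]$.
\end{definition}

The multifunction $\mathcal W$ is viable and contains every viable multifunction.

\subsection{Sheets}

Let $E\triangleq\{m:m\one=1\}$ be the affine hull of $\Sigma^d$, let $\Omega$ be the interior of $\Sigma^d$ in $E$, and put
\[
\vartheta\triangleq(1/d,\ldots,1/d),\qquad P\triangleq\{p\in\rd:\vartheta p=0\},\qquad \Pi\triangleq I-\one\vartheta .
\]
The space $P^*$ of rows with zero sum is both the dual of $P$ and the tangent space of $E$. A payoff splits as $\phi=\Pi\phi+(\vartheta\phi)\one$, and $H$ and $\mathcal O$ depend on $\phi$ only through $p=\Pi\phi\in P$.

Let $\mathcal D$ be the group of time-one maps of smooth time-dependent vector fields on $E\times P$ with compact support. Let $\mathcal D_0$ be the subgroup obtained when the support lies in $\Omega\times P$.

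\begin{definition}
A \emph{sheet} is a set
\[
S=\{(m,\,p+z(m,p)\one):(m,p)\in M\},\qquad M=\Psi(E\times\{0\}),
\]
where $\Psi\in\mathcal D$ and $z\in C^\infty(E\times P)$. Its \emph{window} is the compact set $S\cap(\Sigma^d\times\rd)$.
\end{definition}

A sheet is connected and unbounded. It meets every fibre $\{m\}\times\rd$, because a continuous map $E\to E$ that is the identity outside a compact set is onto.

When $d=2$, we use the coordinates $x=m_1$ and $y=p_1-p_2$ on $E\times P$. Then $M$ is a plane curve that agrees with the $x$-axis outside a compact set. Orient it from left to right. Let $\theta:M\to\mathbb R$ be the continuous determination of the angle of its tangent that vanishes at the far left. By continuity along the isotopy, $\theta$ also vanishes at the far right. We call $M$ and $S$ \emph{positively tilted} if $\theta>-\pi/2$ everywhere. No upper bound is imposed.

\begin{remark}
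For $d\geq5$, the set $M$ can be the image of any smooth embedding $E\to E\times P$ that equals $m\mapsto(m,0)$ outside a compact set. Indeed, the space of such embeddings of $\mathbb R^j$ in $\mathbb R^n$ is $(2n-3j-4)$-connected~\cite{Budney}. It remains to take $j=d-1$, $n=2j$ and to use the isotopy extension theorem \cite[Chapter 8]{Hirsch}.
\end{remark}

\section{Structure of the attainability domain}\label{sect:structure}

In this section we derive necessary conditions on $\Gamma(t_0)$.

\begin{theorem}\label{th:necessary}
Let $t_0\in[0,T)$.
\begin{enumerate}[label=(\roman*)]
\item For a smooth game, $\Gamma(t_0)$ is the window of a sheet. If $d=2$, the sheet can be chosen positively tilted.
\item For every game satisfying (C1) and (C2), the solutions starting from a given $(t_0,m_0)$ form a nonempty compact set in the uniform norm. The set $\Gamma(t_0)$ is compact and is a Hausdorff limit of windows of sheets.
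\end{enumerate}
\end{theorem}

Both parts use the following observation.

\begin{lemma}\label{lm:sheet}
Let $f:[t_0,T]\times E\times P\to P^*\times\rd$ and $\tilde\sigma:E\to\rd$ be smooth and compactly supported. Then the initial points $(m(t_0),\phi(t_0))$ of the curves satisfying
\begin{equation}\label{eq:smooth}
(\dot m,\dot\phi)=f(t,m,\Pi\phi),\qquad \phi(T)=\tilde\sigma(m(T))
\end{equation}
form a sheet.
\end{lemma}
\begin{proof}
The graph of $\Pi\tilde\sigma$ is the image of $E\times\{0\}$ under the time-one map of the field $(0,\Pi\tilde\sigma(m))$, cut off for large $p$. The pair $(m,\Pi\phi)$ obeys a closed ODE whose backward flow lies in $\mathcal D$. Let $\Psi$ be the composition of these two maps. Finally, $\vartheta\phi(t_0)$ is obtained from $\vartheta\tilde\sigma(m(T))$ by integration along the trajectory. So it is a smooth function of $(m(t_0),\Pi\phi(t_0))$.
\end{proof}

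\begin{proof}[Proof of Theorem~\ref{th:necessary}]
(i) Put $R\triangleq\max|\sigma|+T\max|g|$. Extend $H$ and $\sigma$ smoothly to $m\in E$, the latter with compact support. Take $\chi\in C_c^\infty(E\times P;[0,1])$ equal to $1$ on $\Sigma^d\times\Pi[-R,R]^d$. Apply Lemma~\ref{lm:sheet} with $\tilde\sigma=\sigma$ and
\begin{equation}\label{eq:cut}
f(t,m,p)=\chi(m,p)\,\bigl(m\,\partial_\phi H(t,m,p)\Pi,\ -H(t,m,p)\bigr).
\end{equation}
For $m\in\Sigma^d$, the matrix $\partial_\phi H=\partial_\phi H\,\Pi$ is a Kolmogorov matrix. By Nagumo's theorem, a trajectory with $m(t_0)\in\Sigma^d$ therefore stays over $\Sigma^d$. Along it $\dot\phi=-\chi(\mathcal Q\phi+g)$, and $\chi\mathcal Q$ is a Kolmogorov matrix. The terminal condition then gives $\phi(t)\in[-R,R]^d$. Hence $\chi=1$ along the trajectory, which is thus a solution of the game. Conversely, each solution obeys the same bound and so satisfies~\eqref{eq:smooth}. The window of the sheet is therefore $\Gamma(t_0)$.

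Now let $d=2$. The preceding argument uses the values of $f$ only over $\Sigma^2$, so we may change $f$ elsewhere. Let $\rho_\eta:\mathbb R\to[-\eta,1+\eta]$ be smooth and equal to the identity on $[0,1]$, with $|\rho_\eta'|\leq1$. Take $\chi=\chi_1(x)\chi_2(y)$, and evaluate the vector multiplying $\chi$ in~\eqref{eq:cut} at $\rho_\eta(x)$ instead of $x$. Let $(b,r)$ be the resulting field in the $(x,y)$-plane.

Over the simplex $H$ has linear growth in $\phi$. So, for any $\chi_2$ and all small enough $\eta$, we have $|r|\leq C(1+|y|)$ with $C$ depending only on the game. Thus on the trajectories ending on the graph of $\sigma$, the coordinate $y$ stays in a bounded interval independent of $\chi_2$. Take $\chi_2=1$ on a neighbourhood of the closure of this interval.

For $x\in[0,1]$, the velocity of $x$ before the cutoff is $\partial_y(mH)$, which is nondecreasing in $y$ by convexity. Hence there is $C_1$, independent of $\eta$, such that along the above trajectories $\partial_yb\geq-C_1\eta$ and the spatial first derivatives of $b$ and $r$ are bounded by $C_1$. The angle of the transported tangent vector satisfies
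\[
\dot\theta=\partial_xr\cos^2\theta+(\partial_yr-\partial_xb)\sin\theta\cos\theta-\partial_yb\,\sin^2\theta
\leq 3C_1|\theta+\pi/2|+C_1\eta .
\]
If $\theta=-\pi/2$ at some time, Gronwall's inequality gives $\theta(T)+\pi/2\leq C_1\eta Te^{3C_1T}$. For small $\eta$ this is impossible, since at time $T$ the curve is a fixed graph with bounded slope. So the sheet is positively tilted.

(ii) Extend $Q$, $g$ and $\sigma$ to $m\in E$ by composing them with the nearest point projection onto $\Sigma^d$. Define $H$ and $\mathcal O$ on $E$ by the same formulas as before. For $\xi=(m,p)$ put
\[
F(t,\xi)\triangleq\mathcal O(t,m,p)\times\{-H(t,m,p)\}.
\]
Let $F^\varepsilon(t,\xi)$ be the closed convex hull of the values of $F$ at the points of $[t_0,T]\times E\times P$ within distance $\varepsilon\leq1$ of $(t,\xi)$. Call an absolutely continuous curve $w=(m,\phi)$ an $\varepsilon$-solution if
\[
\dot w\in F^\varepsilon(t,m,\Pi\phi),\qquad m(t_0)\in\Sigma^d,\qquad |\phi(T)-\sigma(m(T))|\leq\varepsilon .
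\]
The two components of $F$ are bounded by $C(1+|m|)$ and $C(1+|p|)$ respectively. Apply Gronwall's inequality forward for $m$ and backward for $\phi$. It gives a compact set $K$ containing every curve with
\begin{equation}\label{eq:apriori}
\dot w\in[0,1]\cdot F^1(t,m,\Pi\phi),\qquad m(t_0)\in\Sigma^d,\qquad |\phi(T)|\leq\sup_m|\sigma(m)|+1.
\end{equation}
So any sequence of $\varepsilon$-solutions with $\varepsilon\to0$ has a uniformly convergent subsequence. Since $F$ is upper semicontinuous with compact convex values, the limit satisfies $\dot w\in F$ \cite[\S7]{Filippov}. Then $\dot m=m\mathcal Q(t)$ for some measurable Kolmogorov matrices $\mathcal Q(t)$, so $m$ stays in $\Sigma^d$. The limit is thus a solution of the game. This proves the compactness assertions.

It now suffices to construct, for each $\varepsilon$, a sheet whose window consists of initial points of $\varepsilon$-solutions and comes within $2\varepsilon$ of each point of $\Gamma(t_0)$. The Hausdorff convergence follows. So does the existence of solutions, because a sheet meets every fibre.

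Choose finitely many solutions whose initial points form an $\varepsilon$-net of $\Gamma(t_0)$. Continue each of them affinely beyond $t_0$ and $T$, with a velocity from the value of $F$ at that endpoint. Mollify it, and translate it by a small vector of $P^*\times P$. This gives smooth curves $w^j=(m^j,\phi^j)$ within $\varepsilon$ of the original ones. With $\xi^j=(m^j,\Pi\phi^j)$, we can arrange that
\[
\dot w^j(t)\in F^{\varepsilon/2}(t,\xi^j(t)),\qquad m^j(t_0)\in\Omega,\qquad |\phi^j(T)-\sigma(m^j(T))|<\varepsilon
\]
for a nonempty open set of translations. A smooth curve has measure zero in a space of dimension $2d-2\geq2$. So for almost every choice of the translations, the points $\xi^j(t)$ are pairwise distinct for each $t$, and the points $m^j(T)$ are pairwise distinct.

A partition of unity yields a smooth selection $f_0$ of $F^\varepsilon$. Take smooth functions $\beta_j(t,\xi)\in[0,1]$, equal to $1$ on the graph of $\xi^j$ and supported in disjoint tubes of radius less than $\varepsilon/2$ around these graphs. Then
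\[
f\triangleq\Bigl(1-\sum_j\beta_j\Bigr)f_0+\sum_j\beta_j\,\dot w^j(t)
\]
is a smooth selection of $F^\varepsilon$ having each $w^j$ as a trajectory. Choose a smooth $\tilde\sigma$ with $|\tilde\sigma-\sigma|\leq\varepsilon$ and $\tilde\sigma(m^j(T))=\phi^j(T)$ for all $j$. Multiply $f$ and $\tilde\sigma$ by cutoffs with values in $[0,1]$ that equal $1$ on the corresponding projections of $K$. A curve satisfying~\eqref{eq:smooth} with $m(t_0)\in\Sigma^d$ then obeys~\eqref{eq:apriori}. So it lies in $K$ and is an $\varepsilon$-solution. The $w^j$ are among these curves. Lemma~\ref{lm:sheet} provides the required sheet.
\end{proof}

The theorem restricts the topology of the graph for every game, smooth or not.

\begin{corollary}
Assume (C1), (C2) and $t_0<T$. Then each connected component of $\Gamma(t_0)$ meets $Z\triangleq\partial\Sigma^d\times\rd$. Moreover, the sphere $\partial\Sigma^d\times\{0\}$ is contractible in every neighbourhood of $\Gamma(t_0)\cup Z$ in $\Sigma^d\times\rd$.
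\end{corollary}
\begin{proof}
If a component misses $Z$, then $\Gamma(t_0)$ is a disjoint union of compact sets $A\neq\varnothing$ and $A'$ with $A\cap Z=\varnothing$. Let $3\eta$ be the distance from $A$ to $A'\cup Z$. Take a sheet $S$ whose window is at Hausdorff distance less than $\eta$ from $\Gamma(t_0)$. Each point of $S$ closer than $2\eta$ to $A$ lies in the window, and so is closer than $\eta$ to $A$. These points form a nonempty, bounded, open and closed subset of $S$, which is impossible.

For the second assertion, take a sheet whose window lies in the given neighbourhood. Cutting off $z$ away from the window, we may assume that its parametrization by $E$ is $m\mapsto(m,0)$ outside a compact set. Restrict the parametrization to a large simplex homothetic to $\Sigma^d$ with centre $\vartheta$. Compose it with the radial retraction $E\to\Sigma^d$ in the first factor. This gives a map of a disc into the union of the window and $Z$ that parametrizes $\partial\Sigma^d\times\{0\}$ on the boundary.
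\end{proof}

\section{Flows generated by mean field games}\label{sect:flows}

The system~\eqref{eq:ode} is subject to two constraints: $\partial_\phi H$ is a Kolmogorov matrix, and each $H_i$ is convex in $\phi$. We first remove the former by rescaling the payoffs. Then we examine what remains of the latter. The rescaled variable is denoted by $q\in P$, and $\br q\triangleq\sqrt{1+|q|^2}$.

\subsection{Elementary Hamiltonians}

For a smooth $h:E\times P\to\rd$, let $Dh$ be the $d\times d$ matrix whose $i$-th row is the differential $Dh_i\in P^*$ of $h_i$ in $q$. Define a vector field on $E\times P$ by
\[
X_h\triangleq(m\,Dh,\ -\Pi h).
\]
We call $h$ \emph{elementary} if each $h_i$ is convex in $q$ and
\[
h(m,q)=c(m)\br q\one+a(m)q+k(m,q).
\]
Here the scalar $c$ and the linear map $a:P\to\rd$ depend smoothly on $m$ and have compact support in $\Omega$, while $k\in C_c^\infty(\Omega\times P;\rd)$. The field $X_h$ is then complete, and it vanishes for $m$ outside a compact subset of $\Omega$.

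Let $\mathcal S$ be the semigroup of finite compositions of time-one maps $\exp(X_h)$ with $h$ elementary. Put $J_\lambda(m,q)\triangleq(m,\lambda q)$.

\begin{proposition}\label{prop:game}
Let $\Theta\in\mathcal S$, $0\leq t_1<t_2\leq T$ and $\lambda_1>0$. Let $U$ be the closed unit ball of $P$. There are data $Q$, $g$ satisfying (C2), (C3) and vanishing for $t\notin(t_1,t_2)$, with the following properties. The Hamiltonian extends smoothly to $m\in E$ and depends on $\phi$ only through $\Pi\phi$. The flow of~\eqref{eq:ode} is globally defined and preserves $\Sigma^d\times\rd$ in both time directions. From $t_1$ to $t_2$ it acts on $(m,\Pi\phi)$ as $J_{\lambda_2}\circ\Theta\circ J_{\lambda_1}^{-1}$ for some $\lambda_2>0$.
\end{proposition}
\begin{proof}
Write $\Theta=\exp(X_{h^N})\circ\cdots\circ\exp(X_{h^1})$. Take smooth probability densities $\gamma_1,\ldots,\gamma_N$ with disjoint successive supports in $(t_1,t_2)$. Put $\gamma\triangleq\sum\gamma_l$ and $h(t,m,q)\triangleq\sum\gamma_l(t)h^l(m,q)$. The matrices $Dh^l$ are bounded and vanish near $\partial\Sigma^d$. So there is $K>0$ such that $(Dh^l)_{i,j}+Km_j\geq0$ on $\Sigma^d\times P$ for all $i,j,l$. Let $\lambda$ solve $\dot\lambda=K\gamma\lambda$ with $\lambda(t_1)=\lambda_1$.

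Write the interior points of $U$ as $u=\zeta/\br\zeta$ with $\zeta\in P$, and set
\begin{align*}
Q(t,m,u)&\triangleq Dh(t,m,\zeta)+K\gamma(t)(\one m-I),\\
g(t,i,m,u)&\triangleq\lambda(t)\bigl[h_i(t,m,\zeta)-Dh_i(t,m,\zeta)\zeta\bigr].
\end{align*}
By the choice of $K$, the matrix $Q$ is a Kolmogorov matrix. For an elementary function and $|u|$ close to $1$ we have $Dh_i=c\,u^T+a_i$ and $h_i-Dh_i\zeta=c\sqrt{1-|u|^2}$. Hence $Q$ and $g$ extend continuously to $U$ and satisfy (C3).

A convex function is the maximum of its tangent planes. Therefore
\[
H(t,m,\phi)=\lambda(t)\,h\bigl(t,m,\Pi\phi/\lambda(t)\bigr)+K\gamma(t)(\one m-I)\phi ,
\]
and this formula makes sense for all $m\in E$. Since $m(\one m-I)=0$ and $\Pi(\one m-I)=-\Pi$, system~\eqref{eq:ode} gives $\dot m=m\,Dh$ and $\dot p=-\lambda\Pi h+K\gamma p$. For $q=p/\lambda$ this reads
\[
(\dot m,\dot q)=\sum_l\gamma_l(t)X_{h^l}(m,q).
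\]
The remaining coordinate $\vartheta\phi$ is found by integration. All assertions follow with $\lambda_2=\lambda(t_2)$.
\end{proof}

\subsection{Approximation of isotopies}

In this subsection, limits of maps and of vector fields are taken in the $C^1$ topology on compact sets. For $d=2$, the coordinates $(x,y)$ refer to $(m,q)$.

\begin{theorem}\label{th:flows}
\begin{enumerate}[label=(\roman*)]
\item If $d\geq3$, every element of $\mathcal D_0$ is a limit of elements of $\mathcal S$.
\item Let $M=\Psi(E\times\{0\})$ with $\Psi\in\mathcal D_0$. If $d=2$, assume that $M$ is positively tilted. Then, for some $\Theta\in\mathcal S$, the set $\Theta(M)$ is the graph of a smooth map $E\to P$.
\end{enumerate}
\end{theorem}

Two lemmas are needed. Let $\mathcal G$ be the group of those $G\in\mathcal S$ whose inverse also belongs to $\mathcal S$. Call the pull-backs $G^*X_h$, with $G\in\mathcal G$ and $h$ elementary, \emph{generators}. Let $\mathcal C$ be the closure, among smooth fields, of the set of finite sums of generators. It is a closed convex cone, invariant under pull-back by $\mathcal G$.

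\begin{lemma}\label{lm:relax}
Let $X_s$, $s\in[0,1]$, be a smooth time-dependent field whose flow $\Theta_s$ is defined on all of $E\times P$. If $X_s\in\mathcal C$ for each $s$, then $\Theta_1$ is a limit of elements of $\mathcal S$.
\end{lemma}
\begin{proof}
Fix a compact set and a compact neighbourhood of the trajectories starting from it. On this neighbourhood, approximate $X_s$ in $C^1$, uniformly in $s$, by a field that is piecewise constant in $s$ and whose values are finite sums of generators. By continuous dependence, the time-one maps are $C^1$-close on the compact set. Next use the product formula
\[
\exp\bigl(\tau(Z_1+\dots+Z_l)\bigr)=\lim_{N\to\infty}\bigl(\exp(\tau Z_1/N)\circ\dots\circ\exp(\tau Z_l/N)\bigr)^N .
\]
It holds uniformly on compact subsets of the domain of the left-hand side. Applied to the tangent lifts of the fields, it gives convergence in $C^1$. Finally, $\exp(\tau G^*X_h)=G^{-1}\circ\exp(X_{\tau h})\circ G\in\mathcal S$ for $\tau\geq0$.
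\end{proof}

\begin{lemma}\label{lm:cone}
Let $X=(b,r)$ be a smooth field on $E\times P$ that vanishes for $m$ outside a compact subset of $\Omega$. If $d\geq3$, then $X\in\mathcal C$. If $d=2$ and $\partial_yb\geq0$, then $X\in\mathcal C$.
\end{lemma}
\begin{proof}
For $0\leq c\in C_c^\infty(\Omega)$, the elementary function $c\br q\one$ gives the field
\[
Y_c\triangleq\bigl(c\,q^T/\br q,\ 0\bigr)\in\mathcal C .
\]
For $r$ with values in $P$ and a scalar function $\kappa$, direct computation shows that
\begin{equation}\label{eq:two}
X_{(\one m-I)r}=(0,r),\qquad X_{\kappa\one}=(D\kappa,0).
\end{equation}
The Hessian of $\br q$ is positive definite. So for any $k\in C_c^\infty(\Omega\times P;\rd)$, the function $k+c\br q\one$ is elementary once $c$ is large on the projection of the support of $k$.

\emph{Case $d\geq3$.} Let $L$ be a linear operator on $P$ and let $\chi\in C_c^\infty(\Omega)$. Both functions $\pm\chi(m)(\one m-I)Lq$ are elementary. By~\eqref{eq:two}, the map $(m,q)\mapsto(m,e^{\chi(m)L}q)$ belongs to $\mathcal G$. Suppose that $(b,0)\in\mathcal C$ vanishes for $m$ outside a compact subset of $\Omega$, and take $\chi=1$ near that subset. Pulling back, we get
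\begin{equation}\label{eq:conj}
(b(m,Aq),0)\in\mathcal C\qquad\text{for every }A=e^L.
\end{equation}

Fix an orthonormal basis of $P$. Consider the diagonal matrices with entries $\pm1$ and determinant $1$. They are rotations, hence exponentials. Since $\dim P\geq2$, their sum is zero. Apply~\eqref{eq:conj} to $Y_c$ and sum over all of them except the identity. This gives $-Y_c\in\mathcal C$. Consequently
\[
X_k=X_{k+c\br q\one}-Y_c\in\mathcal C\qquad\text{for all }k\in C_c^\infty(\Omega\times P;\rd).
\]
By~\eqref{eq:two}, $\mathcal C$ contains $(0,r)$ and $(D\kappa,0)$ for all $r$ and $\kappa$ with compact support in $\Omega\times P$.

Apply~\eqref{eq:conj} to the differential of $\kappa(m,A^{-1}q)$. This gives $(D\kappa\,A^{-1},0)\in\mathcal C$. The exponentials span the space of operators on $P$, and $\kappa$ may be replaced by $-\kappa$. So $(D\kappa\,L,0)\in\mathcal C$ for every operator $L$. Taking $L=\zeta v$ with $0\neq\zeta\in P$ and $v\in P^*$, we obtain $((\partial_\zeta\kappa)v,0)\in\mathcal C$.

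Given $\beta\in C_c^\infty(\Omega\times P)$, put $\kappa(m,q)=\int_0^N\beta(m,q-s\zeta)\,ds$. Then $\partial_\zeta\kappa=\beta(m,q)-\beta(m,q-N\zeta)$, which tends to $\beta$ as $N\to\infty$. Hence $(\beta v,0)\in\mathcal C$. Thus $\mathcal C$ contains all fields with compact support in $\Omega\times P$. Cutting off in $q$ and passing to the limit, we get $X\in\mathcal C$.

\emph{Case $d=2$.} We first show that $(0,r)\in\mathcal C$. It is enough to treat $r$ with compact support. For $\beta\in C_c^\infty(0,1)$, both functions $\pm\beta(x)y\one$ are elementary. So $\mathcal G$ contains the flow of the field $(\beta(x),0)$.

Choose $0\leq c\in C_c^\infty(0,1)$, positive on the projection of the support of $r$, such that the coordinates of $c(x)\br q\one+(\one\mu-I)r(x,q)$ are convex in $q$ for every $\mu\in\Sigma^2$. For small $\delta$, cover the support of $c$ by finitely many open intervals $I_j$ of length $2\delta$ with closures in $(0,1)$. Let $\chi_j\in C_c^\infty(I_j)$ be nonnegative with sum $1$ on that support. Composing a cut-off translation with a cut-off dilation, we find $G_j(x,y)=(\varphi_j(x),y)$ in $\mathcal G$ such that $\varphi_j$ maps $I_j$ affinely onto $(1/4,3/4)$. The function
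\[
h^j(m',q)\triangleq\chi_j(x)\bigl[c(x)\br q\one+(\one m'-I)r(x,q)\bigr],\qquad x=\varphi_j^{-1}(m_1'),
\]
is elementary. Since $\varphi_j'=1/(4\delta)$ on $I_j$, formula~\eqref{eq:two} gives
\[
G_j^*X_{h^j}=\chi_j\cdot\bigl(4\delta Y_c+(0,r)\bigr).
\]
Summing over $j$ and letting $\delta\to0$, we obtain $(0,r)\in\mathcal C$.

Next we show that $(b,0)\in\mathcal C$. Fix $N$ and put $\kappa=\chi(y)\int_0^yb(x,y')\,dy'$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ for $|y|\leq N+1$. Then $\kappa$ is convex in $y$ for $|y|\leq N+1$. Choose a smooth, convex, nondecreasing $\psi$ such that $\psi(s)=s$ for large $s$, and $\psi'(\br q)=0$ exactly when $|y|\leq N$. Then $\partial_y^2[\psi(\br q)]>0$ for $|y|>N$. So $h=(\kappa+c(x)\psi(\br q))\one$ is elementary for a suitable $c\geq0$. Its field equals $(b,0)$ for $|y|\leq N$. It remains to let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:flows}]
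Part (i) follows from Lemmas~\ref{lm:relax} and~\ref{lm:cone}.

For (ii), let $\alpha_\Theta(m)$ be the first component of $\Theta(\Psi(m,0))$. We need $\Theta\in\mathcal S$ for which $\alpha_\Theta$ is a diffeomorphism of $E$. It is enough to find a diffeomorphism $\Theta_1$ that has this property and is a limit of elements of $\mathcal S$. Indeed, all the maps $\alpha_\Theta$ involved are the identity outside $\Omega$. So if $\Theta\in\mathcal S$ is close to $\Theta_1$, the derivative of $\alpha_{\Theta_1}^{-1}\circ\alpha_\Theta$ is within $1/2$ of the identity on all of $E$. For $d\geq3$ we take $\Theta_1=\Psi^{-1}$.

Let $d=2$. The angle $\theta$ exceeds $-\pi/2$ and has compact support in $M\cap((0,1)\times\mathbb R)$. Extending $\max(\theta,0)$ continuously and mollifying, we find a smooth function $\omega\geq0$, compactly supported in a rectangle $(0,1)\times(-N,N)$, such that $|\theta-\omega|<\pi/2$ on $M$. For $s\in[0,1]$ put
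\[
W_s\triangleq(\cos s\omega,\ \sin s\omega),\qquad V_s\triangleq(-\sin s\omega,\ \cos s\omega).
\]
The field $V_s$ has no zeros. By the Poincar\'e--Bendixson theorem, none of its half-trajectories stays in the rectangle. Outside the rectangle $V_s=(0,1)$. So every trajectory crosses the line $y=-N$ exactly once, and
\[
(x,y)\mapsto\exp\bigl((y+N)V_s\bigr)(x,-N)
\]
is an orientation preserving diffeomorphism of the plane. Let $\Theta_s$ be its inverse and $\xi_s$ the first component of $\Theta_s$. Then $\Theta_0$ is the identity, and all $\Theta_s$ are the identity for $x$ outside a compact subset of $(0,1)$. Since $d\Theta_s(V_s)=(0,1)$, we have $d\xi_s(V_s)=0$ and $d\xi_s(W_s)=\det d\Theta_s>0$.

The isotopy $\Theta_s$ is the flow of the field $(b_s,r_s)=(\partial_s\Theta_s)\circ\Theta_s^{-1}$. Differentiating $d\xi_s(V_s)=0$ in $s$, we get
\[
(\partial_yb_s)\circ\Theta_s=d(\partial_s\xi_s)(V_s)=-d\xi_s(\partial_sV_s)=\omega\,d\xi_s(W_s)\geq0 .
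\]
By Lemmas~\ref{lm:relax} and~\ref{lm:cone}, $\Theta_1$ is a limit of elements of $\mathcal S$. The unit tangent to $M$ is $\cos(\theta-\omega)W_1+\sin(\theta-\omega)V_1$. So $\xi_1$ has a positive derivative along $M$, and $\alpha_{\Theta_1}$ is a diffeomorphism.
\end{proof}

\section{Characterization of the maximal value multifunction}\label{sect:main}

We can now show that the necessary conditions of Section~\ref{sect:structure} are sufficient.

\begin{theorem}\label{th:main}
Let $t_0\in[0,T)$, and let $\Gamma\subset\Sigma^d\times\rd$ be nonempty and compact.
\begin{enumerate}[label=(\roman*)]
\item Let $d\geq3$. Then $\Gamma$ is the graph of $\mathcal W(t_0,\cdot)$ for a smooth $d$-state game if and only if it is the window of a sheet.
\item Let $d=2$. Then $\Gamma$ is the graph of $\mathcal W(t_0,\cdot)$ for a smooth two-state game if and only if it is the window of a positively tilted sheet.
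\item Let $d\geq3$. Then the following classes have the same closure in the Hausdorff metric: the graphs of $\mathcal W(t_0,\cdot)$ for $d$-state games satisfying (C1), (C2); those for $d$-state games satisfying (C1)--(C3); the windows of sheets.
\end{enumerate}
\end{theorem}
\begin{proof}
The necessity in (i) and (ii) is Theorem~\ref{th:necessary}(i). Part (iii) follows from (i) and Theorem~\ref{th:necessary}(ii). It remains to realize the window of a given sheet $S$, with $M=\Psi(E\times\{0\})$.

For $\delta\in(0,1)$ put
\[
\Lambda(m,p)\triangleq\bigl(\vartheta+\delta(m-\vartheta),\ p/\delta\bigr).
\]
Fix $\delta$ so small that $\Psi'=\Lambda\circ\Psi\circ\Lambda^{-1}$ belongs to $\mathcal D_0$. Then $\Lambda(M)=\Psi'(E\times\{0\})$. For $d=2$ this curve is still positively tilted, because $d\Lambda$ is diagonal with positive entries. By Theorem~\ref{th:flows}(ii), there is $\Theta\in\mathcal S$ such that $\Theta(\Lambda(M))$ is the graph of a smooth map $E\to P$.

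Pick $t_1\in(t_0,T)$ and $0\leq\gamma_0\in C_c^\infty(t_0,t_1)$ with $\int\gamma_0=-\ln\delta$. For $t\leq t_1$ put
\[
Q(t,m,u)=\gamma_0(t)(\one\vartheta-I),\qquad g=0.
\]
Then $\dot m=\gamma_0(\vartheta-m)$ and $\dot p=\gamma_0p$, so the flow from $t_0$ to $t_1$ acts on $(m,p)$ as $\Lambda$. On $[t_1,T]$ use the data given by Proposition~\ref{prop:game} for $\Theta$ and $\lambda_1=1$.

The flow of~\eqref{eq:ode} from $t_0$ to $T$ is a diffeomorphism of $E\times\rd$ that acts on $(m,p)$ as $J_{\lambda_2}\circ\Theta\circ\Lambda$. It therefore takes $S$ to a submanifold that projects diffeomorphically onto $E$. This submanifold is the graph of a smooth function $\sigma:E\to\rd$, which we take as the terminal payoff. A trajectory satisfies $\phi(T)=\sigma(m(T))$ exactly when it starts on $S$. If it starts over $\Sigma^d$, it stays over $\Sigma^d$. Hence $\Gamma(t_0)$ is the window of $S$.
\end{proof}

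As an application we describe the possible value sets at a single initial position. In particular, modulo constants, the values of a smooth game can form any nonempty compact set, such as a Cantor set. This parallels Mas-Colell's theorem on equilibrium prices~\cite{MC}.

\begin{corollary}
Let $d\geq2$, $t_0<T$ and $m_0\in\Sigma^d$. A subset of $\rd$ equals $\mathcal W(t_0,m_0)$ for some smooth game if and only if it has the form $\{p+z(p)\one:p\in K\}$, where $K\subset P$ is nonempty and compact and $z\in C^\infty(P)$.
\end{corollary}
\begin{proof}
The necessity follows from Theorem~\ref{th:necessary}. For the converse, pick $p_0\in K$. Take a smooth $\rho:P\to[0,1]$ with zero set $K-p_0$ that equals $1$ outside a closed ball $B$ centred at $0$. Take $\chi\in C_c^\infty(P)$ equal to $1$ near $B$. Consider the maps
\[
P\ni v\mapsto\bigl(m_0+(1-s+s\rho(v))v^T,\ \chi(v)(p_0+v)\bigr),\qquad s\in[0,1].
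\]
The second component is an embedding near $B$, and the first is an embedding outside $B$. The first component sends $B$ and its complement to disjoint sets. So these maps are embeddings, and they coincide outside $B$. For $s=0$ the image is the graph of a compactly supported map. By the isotopy extension theorem, the image $M$ for $s=1$ equals $\Psi(E\times\{0\})$ for some $\Psi\in\mathcal D$.

The fibre of $M$ over $m_0$ is $K$. If $d=2$, at each point of $M$ at least one of the coordinates $x$, $y$ has a positive derivative. So $\theta$ never reaches $-\pi/2$. Now apply Theorem~\ref{th:main}.
\end{proof}

\section{Single-valued viable functions}\label{sect:selection}

We call a function $\Phi:[0,T]\times\Sigma^d\to\rd$ viable if the multifunction $\{\Phi\}$ is viable. Such a function chooses an equilibrium value for each initial position, and this choice is confirmed at all later times. It can be viewed as a possibly discontinuous solution of the master equation, understood along the characteristics~\eqref{eq:inclusion}. Whether one always exists depends on the number of states.

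\subsection{Two states}

\begin{theorem}\label{th:two}
Let $d=2$ and assume (C1)--(C3). For each $(t_0,m_0)$ there is a unique solution $(\bar m,\bar\phi)$ with $\bar m(t_0)=m_0$ such that $m_1\leq\bar m_1$ on $[t_0,T]$ for every solution with $m(t_0)=m_0$. The function $\Phi(t_0,m_0)\triangleq\bar\phi(t_0)$ is viable.
\end{theorem}

In the coordinates $x=m_1$, $y=\phi_1-\phi_2$, system~\eqref{eq:inclusion} becomes
\begin{equation}\label{eq:planar}
\dot x\in B(t,x,y),\qquad \dot y=r(t,x,y),\qquad y(T)=\varsigma(x(T)).
\end{equation}
Here $r=H_2-H_1$ is Lipschitz in $y$, and $\varsigma=\sigma(1,\cdot)-\sigma(2,\cdot)$. The set $B$ consists of the numbers $(1-x)\mathcal Q_{2,1}-x\mathcal Q_{1,2}$ over optimal $\nu$. Each solution of~\eqref{eq:planar} comes from a unique solution of the game.

The elements of $B$ are subgradients in $y$ of $xH_1+(1-x)H_2$. By (C3), this function is Lipschitz in $x$ for bounded $y$. Adding two subgradient inequalities, we get, for bounded $y$ and $y'$,
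\begin{equation}\label{eq:mono}
(v'-v)(y'-y)\geq-C|x'-x|,\qquad v\in B(t,x,y),\quad v'\in B(t,x',y').
\end{equation}
The theorem rests on the next lemma.

\begin{lemma}\label{lm:lower}
Under the assumptions of Theorem~\ref{th:two}, let $(\bar x,\bar y)$ solve~\eqref{eq:planar} on $[t_0,T]$, and let $(x',y')$ solve it on $[t_1,T]$, where $t_1\geq t_0$. Suppose that $x'(t_1)\leq\bar x(t_1)$ and that $x'>\bar x$ at some time. Then there is a solution $(\hat x,\hat y)$ on $[t_0,T]$ with $\hat x(t_0)=\bar x(t_0)$, $\hat x\geq\bar x$ and $\hat x\not\equiv\bar x$.
\end{lemma}
\begin{proof}
First we build a lower solution. Put $w=x'-\bar x$. Choose $a<b$ such that $w(a)=0$, $w>0$ on $(a,b)$, and either $b=T$ or $w(b)=0$. If $y'(a)<\bar y(a)$, then~\eqref{eq:mono} gives $\dot w\leq C'w$ just after $a$, which contradicts $w>0$. If $b<T$ and $y'(b)>\bar y(b)$, then~\eqref{eq:mono} gives $\dot w\geq-C'w$ just before $b$, which contradicts $w(b)=0$.

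Let $(\ell,\eta)$ equal $(x',y')$ on $[a,b)$, and also at $b$ if $b=T$. Let it equal $(\bar x,\bar y)$ elsewhere. Then $\ell$ is Lipschitz, $\ell(t_0)=\bar x(t_0)$, $\ell\geq\bar x$ and $\ell\not\equiv\bar x$. The pair $(\ell,\eta)$ satisfies~\eqref{eq:planar}, except that $\eta$ may have up to two jumps. These jumps are upward and occur before $T$.

Consider the game in which $Q$, $g$ and $\sigma$ are evaluated at $\max(x,\ell(t))$ instead of $x$, with $\ell$ constant before $t_0$. By Theorem~\ref{th:necessary}(ii), it has a solution $(x,\hat y)$ with $x(t_0)=\ell(t_0)$. Put $\hat x=\max(x,\ell)$. Then $\dot{\hat y}=r(t,\hat x,\hat y)$ and $\hat y(T)=\varsigma(\hat x(T))$. Almost everywhere on $\{x\geq\ell\}$ we have $\dot{\hat x}=\dot x\in B(t,\hat x,\hat y)$. On $\{x<\ell\}$ we have $\dot{\hat x}=\dot\ell\in B(t,\hat x,\eta)$ a.e. So it suffices to prove that $\hat y=\eta$ in the interior of $\{x<\ell\}$.

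Let $\tau_1<\tau_2$ be the endpoints of a component of this set, and put $\Delta=\ell-x$. Then $\Delta(\tau_1)=0$. On $(\tau_1,\tau_2)$ the curve $x$ moves with rates that are optimal at $(t,\ell,\hat y)$. Thus $|\dot x-v|\leq C\Delta$ for some $v\in B(t,\ell,\hat y)$. By~\eqref{eq:mono} with both positions equal to $\ell$, almost everywhere
\begin{equation}\label{eq:Delta}
\dot\Delta\geq-C\Delta\ \text{ where }\eta>\hat y,\qquad \dot\Delta\leq C\Delta\ \text{ where }\eta<\hat y .
\end{equation}
On this interval $\hat y$ and $\eta$ solve the same Lipschitz ODE, apart from the upward jumps of $\eta$.

Suppose that $\eta(\tau)<\hat y(\tau)$ for some $\tau\in(\tau_1,\tau_2)$. Then $\eta<\hat y$ on $(\tau_1,\tau]$. By~\eqref{eq:Delta}, $\Delta(\tau)\leq0$, which is false.

Suppose that $\eta(\tau)>\hat y(\tau)$. Then $\eta>\hat y$ on $[\tau,\tau_2)$, and $\eta(\tau_2-)>\hat y(\tau_2)$. By~\eqref{eq:Delta}, $\Delta(\tau_2)>0$. So $\tau_2=T$ and $\hat y(T)=\varsigma(\ell(T))=\eta(T-)$, again a contradiction.
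\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
The case $t_0=T$ is trivial. For $t_0<T$, the solutions starting from $(t_0,m_0)$ form a nonempty compact set. Choose one that maximizes $\int_{t_0}^Tx\,dt$, and denote it by $(\bar x,\bar y)$. By Lemma~\ref{lm:lower}, every solution on $[t_1,T]\subset[t_0,T]$ with $x'(t_1)\leq\bar x(t_1)$ satisfies $x'\leq\bar x$.

Taking $t_1=t_0$ shows that $\bar x$ is the greatest equilibrium path. It determines $\bar\phi$ through the Bellman equation. Taking $t_1>t_0$ shows that the restriction of $\bar x$ to $[t_1,T]$ is the greatest equilibrium path from $(t_1,\bar m(t_1))$. Hence $\bar\phi(t_1)=\Phi(t_1,\bar m(t_1))$.
\end{proof}

\subsection{Three or more states}

With one more state, it can be impossible to discard any equilibrium value.

\begin{theorem}\label{th:three}
Let $d\geq3$ and $N\geq2$. There is a smooth $d$-state game such that
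\begin{enumerate}[label=(\roman*)]
\item exactly one solution starts from each position $(0,m_0)$, and $\mathcal W(0,m_0)=\{0\}$;
\item $\mathcal W(T/2,m)$ has at least $N$ elements for all $m$ near $\vartheta$;
\item $\mathcal W$ is the only viable multifunction with nonempty values.
\end{enumerate}
In particular, this game has no single-valued viable function, continuous or not.
\end{theorem}
\begin{proof}
Choose distinct points $m^1,\ldots,m^N\in\Omega$ and distinct $p^1,\ldots,p^N\in P$. Lift small discs of $E\times\{0\}$ centred at the $m^j$ to the heights $p^j$. Then translate them along the disjoint segments $[m^j,\vartheta]\times\{p^j\}$. This is done by some $\Psi\in\mathcal D_0$, and $\Psi(E\times\{0\})$ meets $\{\vartheta\}\times P$ transversally at the $N$ points $(\vartheta,p^j)$. Transversal intersections persist under $C^1$-small perturbations. So, by Theorem~\ref{th:flows}(i), there is $\Theta'\in\mathcal S$ such that $M=\Theta'(E\times\{0\})$ has at least $N$ points over each $m$ near $\vartheta$.

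Cutting off the fields defining $\Theta'$ for large $q$, we see that $M$ is also the image of $E\times\{0\}$ under an element of $\mathcal D_0$. By Theorem~\ref{th:flows}(ii), $\Theta''(M)$ is a smooth graph for some $\Theta''\in\mathcal S$.

Apply Proposition~\ref{prop:game} to $\Theta'$ on $[0,T/2]$ with initial factor $1$, and let $\lambda$ be the final factor. Then apply it to $\Theta''$ on $[T/2,T]$ with initial factor $\lambda$. As in the proof of Theorem~\ref{th:main}, the resulting flow takes $E\times\{0\}\subset E\times\rd$ to the graph of a smooth function $\sigma$. We use it as the terminal payoff.

This flow preserves $\Sigma^d\times\rd$ in both time directions. So the solutions on any interval $[t,T]$ are exactly the restrictions of the trajectories that start from $\Sigma^d\times\{0\}$ at time $0$. This gives (i). At time $T/2$, the $(m,p)$-components of these trajectories fill the part of $J_\lambda(M)$ over $\Sigma^d$. This gives (ii).

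Finally, let $\mathcal V$ be viable with nonempty values. Then $\mathcal V(0,m_0)=\{0\}$ for all $m_0$. By (i), the graph of $\mathcal V$ contains each of the above trajectories. These cover the graph of $\mathcal W$, so $\mathcal V=\mathcal W$.
\end{proof}

\end{document}
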